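# How Much Can Gradient Modulation Balance Multi-modal Learning? A $2\sqrt K$ Law (Provably)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. traced the failure of multi-modal joint training to modality competition. A standard remedy is gradient modulation, which adaptively rescales the gradient of each modality. We determine how much the best such rule can achieve, for their late-fusion network trained by full-batch gradient descent on a $K$-class sparse coding task. When insufficient data are rare and the training time is comparable to that of a uni-modal network, the largest number of classes that can be learned from both modalities is $(2+o(1))\sqrt K$. This holds even if the rule knows the data and the initialization. Consequently, no modulated network that fits the data improves on the test error of the best uni-modal network, to leading order. Balancing a constant fraction of the classes takes $\widetilde\Theta(K)$ times longer training, or $\Theta(K)$ separately controlled groups of classes. In contrast, adding uni-modal losses balances every class in the usual training time and gives the product of the uni-modal test errors. The proof reduces the optimal control of the training dynamics to Ulam's problem on longest increasing subsequences.

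## 1 Introduction

A multi-modal network trained jointly can lose to its best uni-modal counterpart [1]. Huang, Lin, Zhou, Yang and Huang [2] explained this by *modality competition*. The encoders race from their random initialization, and the winner removes the error signal that the loser needs in order to learn.

This explanation suggests a cure: slow the winner down, or speed the loser up. Many algorithms do so by multiplying the gradient of each modality by a coefficient [3–6]. Their gains are uneven [7, 8]. Peng et al. [3], who introduced on-the-fly gradient modulation (OGM), hypothesized that optimization-oriented methods alone cannot remove the imbalance. Experiments cannot decide this, because a better rule for the coefficients may always remain to be found.

> **Fundamental Questions**
>
> 1. How much modality competition can the *best possible* gradient modulation remove?
> 2. What does it take for joint training to learn every modality and beat every uni-modal network?

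We answer both questions for the network of [2] and a simplified version of its data model. We start from a detail of that analysis: the winner is decided *separately for each class*. Modulation therefore has two coefficients with which to force a tie in $K$ independent races.

### 1.1 Our Contributions

Call a class *balanced* if both encoders have learned its feature.

- We optimize over all modulation schedules. The best one balances $(2+o(1))\sqrt K$ classes, whereas a schedule fixed in advance balances only $\mathrm{polylog}(K)$ (Theorem 5.2).

  > **Competition under Modulation**
  >
  > Initialization assigns each class a random point in the plane, whose coordinates are the times the two encoders need to learn it. A schedule is an increasing path. It balances essentially only the classes whose points it passes through.

- To leading order, no modulated network that fits the data beats the best uni-modal network (Corollary 5.3).
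- We find the cost of going further. Training $\Lambda\le K$ times longer balances $\widetilde\Theta(\sqrt K+\Lambda)$ classes. Controlling $G=o(K)$ groups of classes separately balances $(2+o(1))\sqrt{KG}$ (Theorem 5.4).
- Adding uni-modal losses balances all $K$ classes. The test error then equals the product of the uni-modal errors (Theorem 5.5).

Section 2 reviews related work, and Sections 3 and 4 give the setting. Section 5 states the results and Section 6 outlines the argument. Complete proofs are in the appendices.

## 2 Related Work

**Balancing multi-modal training.** OGM [3], modality-specific learning rates [4], adaptive gradient modulation [5] and probe-guided boosting [6] all rescale gradients modality by modality. Gradient blending [1] adds uni-modal losses instead. In the benchmark [7] it is more accurate than OGM on six of seven datasets. Wei et al. [9] and Kaffeza et al. [8] argue from experiments that global weights miss the variation between samples. We know of no earlier limit proved for all modulation rules.

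**Theory of multi-modal learning.** The closest work is [2], which treats unmodulated training. We take from it the network, the notion of insufficient data and the class-wise race. Zhang et al. [10] compute how long a deep linear network uses only one modality. Du et al. [11] show a benefit of uni-modal supervision in an abstract model of features, without gradient dynamics. The work [12] studies a uni-modal stage before joint training in the framework of [2]. Thus the remedy in Theorem 5.5 is a known one. Our contribution there is its separation from every modulation rule.

**Feature learning and increasing subsequences.** Races between features under a smoothed ReLU go back to Allen-Zhu and Li [13]. The comparison lemma used in [2, 13] decides races whose relative margin is $1/\mathrm{polylog}(K)$. Our count depends on margins of order $K^{-1/2}$, so we determine learning times to relative precision $\widetilde O(1/K)$, uniformly over schedules. The constant $2$ in Ulam's problem is due to Logan and Shepp [14] and Vershik and Kerov [15]. We also use a last passage limit from Johansson [16], and block arguments of the kind used in [17].

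## 3 Notations

We write $[K]=\{1,\dots,K\}$ and $[x]^+=\max(x,0)$. All limits are as $K\to\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $\widetilde O,\widetilde\Theta$ hide $\mathrm{polylog}(K)$ factors. Hidden factors and $o(\cdot)$ terms never depend on the schedule. Here *w.h.p.* means with probability $1-o(1)$ over the training data and the initialization.

## 4 Problem Setup

### 4.1 Data Distribution

The label $y$ is uniform on $[K]$. Modality $r\in[2]$ is $\mathbf X^r=\mathbf M^rz^r$, where $\mathbf M^r\in\mathbb R^{d_r\times K}$ has orthonormal columns $\mathbf M^r_j$. Given $y$, the codes $z^1,z^2$ are independent and are generated as follows.

- With probability $1-\mu_r$, modality $r$ is *sufficient* and $z^r_y\in[1,C]$. Otherwise it is *insufficient* and $z^r_y\in[0,1/K]$.
- Independently of $z_y^r$, a uniformly random set of $s$ other coordinates receives i.i.d. values in $[\rho/2,\rho]$. The remaining coordinates are zero.

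The laws of these values may depend on $r$ but not on $y$.

Compared with [2], there is no additive noise, the off-target signals are fewer and always small, and insufficient signals are weaker. The obstruction we find is thus present even on very clean data.

### 4.2 Learner Network

As in [2], let $\sigma$ be the smoothed ReLU with $\sigma(0)=0$ and $\sigma'(x)=\min([x]^+/\beta,1)^{q-1}$. The logits are

$$f_j=f^1_j+f^2_j,\qquad f^r_j=\sum_{l=1}^m\sigma(\langle w_{j,l,r},\mathbf X^r\rangle),$$

with independent initial weights $w^{(0)}_{j,l,r}\sim\mathcal N(0,\sigma_0^2\mathbf I)$. Let $\mathcal L$ and $\mathcal L^r$ be the empirical cross-entropy losses of $f$ and $f^r$ on $n$ i.i.d. samples. The test error is $\mathrm{err}(f)=\Pr(\exists j\ne y:f_y\le f_j)$.

**Training algorithm.** A *schedule* is any finite sequence of pairs $(\kappa^{(t)}_1,\kappa^{(t)}_2)\in[0,1]^2$. For $\lambda\in[0,1]$, the update is

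$$w^{(t+1)}_{j,l,r}=w^{(t)}_{j,l,r}-\eta\big(\kappa^{(t)}_r\nabla_{w_{j,l,r}}\mathcal L+\lambda\nabla_{w_{j,l,r}}\mathcal L^r\big).\tag{1}$$

*Gradient modulation* is the case $\lambda=0$. It includes naive joint training, alternating updates, and full-batch OGM without injected noise. Every adaptive rule produces a schedule, so a bound on all schedules covers all rules. Uni-modal training is the case $\kappa\equiv0$, $\lambda=1$.

**Parameters.** The integer $q\ge3$ and the number $C\ge1$ are constants. The quantities $m,s,1/\rho,1/\beta$ are at most $\mathrm{polylog}(K)$, and

$$m,s\ge\log^2K,\qquad s\rho\le\frac1{\log K},\qquad m\beta\le\frac\rho{\log K}.$$

We take $\sigma_0^{q-2}=1/K$ as in the proofs of [2]. We also assume $0<\eta\le1$, $n\ge K^{17}$ and $\mu:=\max_r\mu_r=o(1)$.

Put $h=\eta/K$ and $T_0=\beta^{q-1}K$. A run of $t$ iterations has *budget* $\Lambda\ge1$ if $ht\le\Lambda T_0$. Throughout, $\Lambda_0$ is a sufficiently large constant and $\Lambda_{\max}=\min(K^2,1/\mu)$.

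**Balanced classes.** Following [2], we measure feature learning by

$$\Gamma_{j,r}=\max_l\,[\langle w_{j,l,r},\mathbf M^r_j\rangle]^+,\qquad \Phi_{j,r}=\sum_l\,[\langle w_{j,l,r},\mathbf M^r_j\rangle]^+.$$

Class $j$ is *balanced* if $\min_r\Gamma_{j,r}\ge\beta$. Given the data and the initialization, let $N^*(\Lambda)$ be the largest number of balanced classes at the end of a run with $\lambda=0$ and budget $\Lambda$. All our constructions reach the stronger condition $\min_r\Phi_{j,r}\ge1$.

## 5 Main Results

### 5.1 Uni-modal Network Results

The baseline shows that a constant budget is enough to learn either modality completely.

**Theorem 5.1.** *W.h.p., uni-modal training with $\Lambda_0T_0\le ht\le\Lambda_{\max}T_0$ gives $\Phi_{j,r}\ge1$ for all $j,r$, and $\mathrm{err}(f^r)=\mu_r$.*

### 5.2 Multi-modal Network with Gradient Modulation

**Theorem 5.2 (The $2\sqrt K$ Law).** *W.h.p., for all $\Lambda\ge\Lambda_0$,*

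$$(2-o(1))\sqrt K\ \le\ N^*(\Lambda)\ \le\ (2+o(1))\sqrt K+\widetilde O\big(\Lambda(1+\mu K)\big).$$

*A schedule of budget $\Lambda$ that is fixed in advance balances only $\widetilde O(\Lambda(1+\mu K))$ classes w.h.p.*

In particular, $N^*(\Lambda)=(2+o(1))\sqrt K$ whenever $\Lambda(1+\mu K)\le K^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Adaptivity helps, but it reaches a vanishing fraction of the classes. This is so even when the two modalities have the same distribution.

**Corollary 5.3 (Failure of Gradient Modulation).** *Fix $\epsilon\in(0,1)$ and let $\Lambda(1+\mu K)\le K^{1-\epsilon}$. W.h.p., every run with $\lambda=0$ and budget $\Lambda$ that ends with $\mathcal L\le(1-\epsilon)\log K$ satisfies*

$$\mathrm{err}(f)\ge(1-o(1))\min(\mu_1,\mu_2).$$

The initial loss is about $\log K$, so the condition on $\mathcal L$ only asks that training has removed a fixed fraction of it. By Theorem 5.1, the bound is attained by discarding the worse modality.

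**Theorem 5.4 (The Cost of Balance).** *Let $\mu\le1/K$. The following hold w.h.p.*

*(a) For $\Lambda_0\le\Lambda\le K$ we have $N^*(\Lambda)\ge\Lambda$. Hence $N^*(\Lambda)=\widetilde\Theta(\sqrt K+\Lambda)$ and $N^*(K)=K$.*

*(b) Split the classes in advance into $G=o(K)$ equal groups, and give the neurons of each group their own schedule. With $\lambda=0$ and budget $\Lambda_0$, the largest number of balanced classes is $(2+o(1))\sqrt{KG}$.*

### 5.3 Multi-modal Network with Uni-modal Losses

**Theorem 5.5.** *W.h.p., the following holds for every $\lambda\in(0,1]$ and every schedule. If $\Lambda_0T_0/\lambda\le ht\le\Lambda_{\max}T_0$, then all $K$ classes are balanced, and*

$$\mathrm{err}(f^r)=\mu_r\quad(r=1,2),\qquad \mathrm{err}(f)=\mu_1\mu_2.$$

The network is therefore able to combine its modalities. The failure in Corollary 5.3 belongs to the training method.

## 6 Proof Outline

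### 6.1 Overview of the Modulated Training Process

**Phase 1: each class has two clocks.** Let $\tau_r^{(t)}=h\sum_{u<t}\kappa_r^{(u)}$ be the training that modality $r$ has received. From the initial weights we define independent times $T_{j,r}$. While class $j$ is not yet fitted, encoder $r$ learns it when $\tau_r$ reaches $T_{j,r}\pm\widetilde O(1)$. These times are spread over a range of length $\widetilde\Theta(K)$.

The path $(\tau_1,\tau_2)$ is increasing, and it balances class $j$ if it is steered through $(T_{j,1},T_{j,2})$. Ranking the classes by their two clocks gives a uniform random permutation. Its longest increasing subsequence has length about $2\sqrt K$.

**Phase 2: the losing clock slows down.** Suppose modality 1 wins class $j$. The error on that class then decays like $1/(\tau_1-T_{j,1})$, and the clock of modality 2 slows in proportion. It does not stop, so a schedule can also balance some classes away from its path.

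We show that all balanced classes lie between two increasing curves. After normalization, these enclose an area of $\widetilde O(\Lambda/K+\mu\Lambda)$. The curves may be chosen after seeing the points. We therefore prove that *every* such region of area $A$ contains at most $(2+o(1))\sqrt K+\widetilde O(KA)$ points.

### 6.2 Overview of Training with Uni-modal Losses

The total error signal that an encoder can absorb on one class is $O(T_0)$. A uni-modal loss supplies a signal of order $\lambda$ until that encoder has learned the class, whatever the other encoder does. So every feature is learned within time $O(T_0/\lambda)$.

## 7 Conclusions

In this model, modality competition cannot be cured at normal cost by a better rule for weighting the modalities. The classes are learned in unrelated orders by the two encoders, and a common schedule can reconcile only about $2\sqrt K$ of them. Uni-modal losses remove the obstruction.

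The results concern full-batch gradient descent, the smoothed ReLU and a fixed classifier. They do not cover momentum, Adam or injected noise. With small mini-batches, a coefficient can depend on which classes are present, so it has some class-level control. Theorem 5.4(b) suggests that this could matter, and we leave it open.

## Appendix A. Proofs for Multi-modal Joint Training

### A.1 Notations and Preliminaries

Only $(\mathbf M^r)^\top w_{j,l,r}$ affects the network, so we take $\mathbf M^r=\mathbf I_K$. The upper bounds in Theorem 5.2 are trivial for $\Lambda>\Lambda_{\max}$. We therefore assume $\Lambda\le\Lambda_{\max}$, which gives

$$ht\le K^3,\qquad \mu ht\le T_0.$$

We often use $\|z^r\|_1\le C+1$, $\sigma_0^{q-1}\ge K^{-2}$, $\sigma'(x)\le x/\beta$ for $x\ge0$, and $\sigma'(cx)\le c^{q-1}\sigma'(x)$ for $c\ge1$.

For a neuron $w=w_{j,l,r}$, let $a$ be its $j$-th coordinate, let $v=w-a\mathbf M^r_j$, and let $\zeta=\langle v,z^r\rangle$. Write $\hat x=\max(x,\sigma_0)$. Let $\mathbb E_k$ be the population expectation given $y=k$. Let $t_{j,r}$ be the first iteration with $\Gamma_{j,r}\ge\beta$, or $\infty$ if there is none.

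**The good event.** The following hold w.h.p.

1. Every initial coordinate has absolute value at most $3\sigma_0\sqrt{\log K}$, and every $\Gamma^{(0)}_{j,r}$ is at least $\sigma_0$.
2. Every class has empirical frequency $(1+o(1))/K$.
3. For all weights with entries in $[-K,K]$, each partial derivative of $\mathcal L,\mathcal L^1,\mathcal L^2$ is within $K^{-7}$ of its population value.

Item 1 fails with probability $O(mK^{-5/2}+K\cdot0.85^m)$. Item 2 is a Chernoff bound. For item 3, the per-sample derivatives are bounded by $C$ and are $\mathrm{poly}(K)$-Lipschitz in the $2mK^2$ weights. Apply Hoeffding's inequality on a net of size $\exp(\widetilde O(K^2))$, using $nK^{-14}\ge K^3$.

All statements about training below are deterministic on this event.

**Network gradient.** Let $p=\mathrm{softmax}(f)$ and $p^r=\mathrm{softmax}(f^r)$. At each iteration put $\pi_r=\kappa_r(1-p_y)+\lambda(1-p^r_y)$, and define the error signals

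$$e_{j,r}=h\,\mathbb E_j[\pi_r],\qquad e^+_{j,r}=h\,\mathbb E_j[\pi_r\mathbb I\{z^r_j\ge1\}].$$

Then $0\le e_{j,r}-e^+_{j,r}\le2h\mu$. We split the update (1) as

$$w^{(u+1)}=w^{(u)}+P^{(u)}\mathbf M^r_j+\chi^{(u)},\qquad P=h\,\mathbb E_j\big[\pi_r\,z^r_j\,\sigma'(az^r_j+\zeta)\big]\ge0.$$

This defines the *interference* $\chi$.

### A.2 Modality Characterization at Initialization

For each neuron define

$$g(x)=\max\Big\{\sigma'(\sigma_0/4),\ \mathbb E_j\big[z^r_j\sigma'(xz^r_j+\zeta^{(0)})\big]\Big\},\qquad U(x)=\int_x^\beta\frac{dx'}{g(x')}.$$

The *clock* $T_{j,r}$ is the minimum of $U(a^{(0)})$ over the $m$ neurons $w_{j,l,r}$.

**Lemma A.1 (Clocks).**

*(a) The $T_{j,r}$ are independent. Their distribution function $F_r$ does not depend on $j$, is strictly increasing, and has a density bounded by $D=O(m/T_0)$.*

*(b) On the good event, $g(x)\asymp\sigma'(\hat x)$, and the second term attains the maximum for $x\ge\sigma_0/2$. Moreover $0<T_{j,r}\le C_0T_0$ for a constant $C_0$, and the minimizing neuron has $a^{(0)}\ge3\sigma_0/4$.*

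*Proof.* (a) The clocks depend on disjoint sets of initial weights, and the population is symmetric in the classes. Given $v^{(0)}$, the map $U$ is a decreasing bijection of $\mathbb R$, so the clocks have full support. The conditional density of $U(a^{(0)})$ at $U(x)$ is

$$g(x)\,\frac{e^{-x^2/2\sigma_0^2}}{\sqrt{2\pi}\,\sigma_0}\ \lesssim\ \frac{(\sigma_0+s\rho\|v^{(0)}\|_\infty)^{q-1}}{\beta^{q-1}\sigma_0}.$$

Since $s\rho\le1/\log K$, the right side has expectation $O(1/T_0)$. A minimum over $m$ neurons multiplies the density bound by at most $m$.

(b) On class $j$ we have $|\zeta^{(0)}|\le3s\rho\sigma_0\sqrt{\log K}=o(\sigma_0)$. For $x\ge\sigma_0/2$, the second term is therefore $(1+o(1))\mathbb E_j[z_j^r\sigma'(xz_j^r)]$, uniformly over neurons. This is at least $(1-o(1))\sigma'(x)$. For every $x$ the second term is $O(\sigma'(\hat x))$. The claims about $g$ follow.

Thus $U(\sigma_0)\asymp T_0$ is the same for all $m$ neurons up to a factor $1+o(1)$, while $U(3\sigma_0/4)-U(\sigma_0)\asymp T_0$. Some neuron starts at or above $\sigma_0$, and all start below $\beta$. This gives the remaining claims. ∎

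### A.3 Induction Hypothesis

In this subsection $\lambda\in[0,1]$ and the schedule are arbitrary.

**Induction Hypothesis A.2.** At iteration $t$, for all $j,r$ and all neurons:

- (i) $\|v^{(t)}\|_\infty\le\beta$ and $a^{(t)}\ge-\beta$;
- (ii) $\Phi^{(t)}_{j,r}\le7\log K$;
- (iii) $\sum_{u<t}e^{(u)}_{j,r}\le T_0\log K$.

**Fact A.3 (Function Approximation).** *Under (i) and (ii), every sample satisfies $f^r_j=z^r_j\Phi_{j,r}+O(m\beta)$. For $j\ne y$ we have $0\le f_j=o(1)$, and*

$$p_j\asymp\frac{1-p_y}K,\qquad 1-p_y\asymp\min\big\{1,\ Ke^{-z^1_y\Phi_{y,1}-z^2_y\Phi_{y,2}}\big\}.\tag{2}$$

*The same holds for $p^r$ with the other modality omitted.*

*Proof.* Use $|\sigma(x)-[x]^+|\le\beta$, $|\zeta|\le(C+1)\beta$ and $\rho\log K=o(1)$. ∎

**Lemma A.4 (Interference).** *Suppose the hypothesis holds before iteration $t$. For a neuron $w_{j,l,r}$, let $I^{(t)}=\max_i\sum_{u<t}|\chi^{(u)}_i|$. Then:*

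*(a) $I^{(t)}=o(\min(\hat a^{(t)},\beta))$ and $I^{(t)}=\widetilde O\big((\hat a^{(t)})^{q-1}\big)$.*

*(b) $\sum_{u<t}|\chi^{(u)}_j|/\sigma'(\hat a^{(u)})=\widetilde O(1)$.*

*(c) At each step before $t$ we have $P\lesssim e_{j,r}\sigma'(\hat a)$, and $P\gtrsim e^+_{j,r}\sigma'(\hat a)$ if $a\ge\sigma_0/2$. The step changes $a$ by $O(h\sigma'(\hat a))=o(\hat a)$.*

*Proof.* Let $\omega^{(u)}=\max(\sigma_0,\max_{u'\le u}\|w^{(u')}\|_\infty)$. Then $\sigma'(\langle w,z^r\rangle)\lesssim\sigma'(\omega)$ on every sample.

By (2), $\pi_r$ is within constant factors of a function of $(z_y^1,z_y^2)$. An off-target coordinate is independent of this pair and has mean at most $1/K$. Also, a sample of class $k\ne j$ enters the gradient with weight $O(\pi_r/K)$. Up to a factor $O(\sigma'(\omega))$, the population contributions to $\chi_i$ are therefore:

- $e_{j,r}/K$ from class $j$, if $i\ne j$;
- $e_{i,r}/K$ from class $i$, if $i\ne j$;
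- $e_{k,r}/K^2$ from each class $k\notin\{i,j\}$.

Adding the sampling error gives

$$|\chi_i|\lesssim\frac{\sigma'(\omega)}K\Big(e_{j,r}+e_{i,r}+\frac1K\sum_ke_{k,r}\Big)+hK^{-6}.\tag{3}$$

Sum over $u<t$, using (iii) and the bound $e_{k,r}\le2h$ for the last step. This yields

$$I^{(t)}\lesssim\log K\cdot\min(\omega^{(t)},\beta)^{q-1}=o(\omega^{(t)}).\tag{4}$$

Since $P\ge0$, we have $\omega^{(t)}\le\max(a^{(t)},3\sigma_0\sqrt{\log K})+I^{(t)}$. Hence $\omega^{(t)}\lesssim\max(a^{(t)},\sigma_0\sqrt{\log K})$. Substituting this in (4) proves (a).

The same argument applies at earlier iterations and gives $\sigma'(\omega)=\widetilde O(\sigma'(\hat a))$. Dividing (3) by $\sigma'(\hat a)$ and summing proves (b).

On class $j$ we have $|\zeta^{(u)}-\zeta^{(0)}|\le I^{(u)}$, so $|\zeta^{(u)}|=o(\hat a^{(u)})$. The bounds on $P$ follow, and (3) then bounds the whole step. ∎

Because $P\ge0$, part (a) shows that learning is almost monotone. For $u\le t$,

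$$a^{(t)}\ge a^{(u)}-o(\min(\hat a^{(t)},\beta)),\qquad\Phi^{(t)}_{j,r}\ge\Phi^{(u)}_{j,r}-o(1).\tag{5}$$

In particular, a neuron with $a^{(0)}\ge3\sigma_0/4$ stays above $\sigma_0/2$, and a neuron that reaches $\beta$ stays above $\beta/2$.

**Lemma A.5 (Error Analysis).** *The hypothesis holds at every iteration $t$. Moreover, for a constant $C_1$, all $j,r$ and all neurons,*

$$\sum_{u<t}e^{(u)}_{j,r}\le C_1T_0,\qquad\sum_{t_{j,r}\le u<t}e^{+(u)}_{j,r}\lesssim\log K,\qquad\sum_{u<t}\frac{P^{(u)}}{\hat a^{(u)}}=\widetilde O(1).\tag{6}$$

*Proof.* The hypothesis holds at $t=0$. Suppose it holds before $t$. Then (i) follows from Lemma A.4(a).

For (ii), consider a step with $\Phi_{j,r}\ge6\log K$. By (2), $\pi_r\lesssim K^{-5}$ on class $j$ when modality $r$ is sufficient. So $P\lesssim h(K^{-5}+\mu/K)$. Summed over all such steps and all $m$ neurons, this is $O(mK^{-2}+m\beta^{q-1})=o(1)$. Starting from the last iteration with $\Phi_{j,r}<6\log K$, we get $\Phi^{(t)}_{j,r}\le6\log K+o(1)$.

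Next let $\varphi(x)$ be either $\sigma'(\hat x)$ or $\hat x$. By Lemma A.4(c), $\varphi$ varies by a factor $1+o(1)$ within a step. Hence

$$\int_{a^{(u)}}^{a^{(u+1)}}\frac{dx}{\varphi(x)}\ge\frac{P^{(u)}/2-2|\chi^{(u)}_j|}{\varphi(a^{(u)})}.$$

Summing and applying Lemma A.4(b),

$$\sum_{u<t}\frac{P^{(u)}}{\varphi(a^{(u)})}\le2\int_{a^{(0)}}^{a^{(t)}}\frac{dx}{\varphi(x)}+\widetilde O(1).$$

For $\varphi(x)=\hat x$ the integral is $O(\log K)$, which proves the third bound.

For $\varphi(x)=\sigma'(\hat x)$, choose a neuron with $a^{(0)}\ge\sigma_0$. The integral is then $O(T_0)$, so Lemma A.4(c) gives $\sum_ue^+_{j,r}\lesssim T_0$. Adding $2\mu ht\le2T_0$ proves the first bound, and with it (iii).

Finally, a neuron that reaches $\beta$ at iteration $t_{j,r}$ has $P\gtrsim e^+_{j,r}$ from then on. It grows by at most $7\log K$, which proves the second bound. ∎

### A.4 Modality Competition

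For the rest of Appendix A, let $\lambda=0$. Put $\ell_j=\mathbb E_j[1-p_j]$, so that $e_{j,r}=h\kappa_r\ell_j$. Recall that $\tau^{(t)}_r=h\sum_{u<t}\kappa^{(u)}_r$.

**Lemma A.6 (Accuracy of the Clocks).** *There are a constant $C_2$ and a deterministic $\Delta=\mathrm{polylog}(K)$ such that, for every schedule:*

*(a) If $t_{j,r}<\infty$, then $T_{j,r}\le\Delta+\sum_{u<t_{j,r}}h\kappa^{(u)}_r\min(1,C_2\ell^{(u)}_j)$.*

*(b) If $\Phi_{j,1},\Phi_{j,2}\le3$ at all iterations before $t$, then $\tau^{(t)}_r\le T_{j,r}+\Delta$ for both $r$.*

*(c) With $\theta(x)=2\Delta/\max(x,2\Delta)$, for all $u$ and both $r$,*

$$\min(1,C_2\ell^{(u)}_j)\le C_2\mu+\theta(\tau^{(u)}_r-T_{j,r}).$$

*Proof.* Consider a neuron $w_{j,l,r}$ at a step $u<t_{j,r}$. By the mean value theorem,

$$U(a^{(u)})-U(a^{(u+1)})=\frac{P+\chi_j}{g(\xi)}\tag{7}$$

for some $\xi$ between $a^{(u)}$ and $a^{(u+1)}$. Here $g(\xi)\asymp\sigma'(\hat a)$. By Lemma A.4(b), the terms $|\chi_j|/g(\xi)$ sum to $\widetilde O(1)$.

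Let $V=\mathbb E_j[z^r_j\sigma'(az^r_j+\zeta^{(u)})]$. By Lemma A.4, replacing $(a,\zeta^{(u)})$ by $(\xi,\zeta^{(0)})$ moves the argument of $\sigma'$ by $\widetilde O(\hat a^{q-1})$. On the range involved, $\sigma'$ has Lipschitz constant $O(\sigma'(\hat a)/\hat a)$. So for some $\varepsilon=\widetilde O(\hat a^{q-2})$,

$$V\le(1+\varepsilon)g(\xi),\qquad\text{and}\qquad V\ge(1-\varepsilon)g(\xi)\ \text{ if }\xi\ge\sigma_0/2.\tag{8}$$

(a) Since $P\le h\kappa_rV$, we have $P/g(\xi)\le(1+\varepsilon)h\kappa_r$. This implies

$$\frac P{g(\xi)}\le h\kappa_r+\frac{\varepsilon P}{g(\xi)}=h\kappa_r+\widetilde O(P/\hat a).$$

Lemma A.4(c) also gives $P/g(\xi)\le C_2h\kappa_r\ell_j$. Now sum (7) for a neuron that reaches $\beta$ at iteration $t_{j,r}$. The left side sums to at least $T_{j,r}$. The terms $P/\hat a$ sum to $\widetilde O(1)$ by (6). This proves (a).

(b) Before $t$ we have $p_j=O(1/K)$ on class $j$. So $P\ge(1-O(1/K))h\kappa_rV$ and $e^+_{j,r}\ge h\kappa_r/2$. Take the neuron that defines $T_{j,r}$, which stays above $\sigma_0/2$. For it, $P\gtrsim h\kappa_r\hat a^{q-1}$ before $t_{j,r}$. Using (8) and $1/K\le\hat a^{q-2}$,

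$$\frac P{g(\xi)}\ge h\kappa_r-\widetilde O(h\kappa_r\hat a^{q-2})\ge h\kappa_r-\widetilde O(P/\hat a).$$

Sum (7) up to $t'=\min(t,t_{j,r})$, where $U(a^{(t')})\ge-O(h)$. This gives $\tau_r^{(t')}\le T_{j,r}+\widetilde O(1)$. By the second bound in (6), the steps from $t'$ to $t$ add only $O(\log K)$ to $\tau_r$.

(c) Let $x=\tau_r^{(u)}-T_{j,r}$. We may assume $x>2\Delta$. Let $t'$ be the first iteration with $\max_{r'}\Phi_{j,r'}>3$. By (b), we have $t'<u$.

We need (c) only while the other modality has not learned the class, and **we assert it only in that range**, namely for $u<t_{j,3-r}$. In that range $\Phi_{j,3-r}\le m\beta$ up to iteration $u$. Hence $t_{j,r}\le t'<u$, and (b) gives $\tau_r^{(t_{j,r})}\le T_{j,r}+\Delta$.

Put $\ell^+=\mathbb E_j[(1-p_j)\mathbb I\{z^r_j\ge1\}]$. By (2) and (5), $\ell^{+(u)}\lesssim\ell^{+(u')}$ for $u'\le u$. Therefore

$$\ell^{+(u)}\,(x-\Delta)\lesssim\sum_{t_{j,r}\le u'<u}e^{+(u')}_{j,r}\lesssim\log K.$$

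Thus $\ell^{(u)}_j\le\mu+O(\log K)/x$. Taking $\Delta\ge\log^2K$ proves the inequality for $u<t_{j,3-r}$. ∎

Call a planar set $R$ a *band* if it has the following property. Whenever $x,x'\in R$ satisfy $x_1\le x_1'$ and $x_2\ge x_2'$, the rectangle $[x_1,x_1']\times[x_2',x_2]$ lies in $R$.

Let $\mathbf x_j=(F_1(T_{j,1}),F_2(T_{j,2}))$. By Lemma A.1(a), these points are i.i.d. uniform in $(0,1)^2$.

**Lemma A.7 (Balanced Classes Lie in a Thin Band).** *Each schedule of budget $\Lambda$ determines a band of area $\widetilde O(\Lambda/K+\mu\Lambda)$. On the good event, this band contains $\mathbf x_j$ for every class $j$ that is balanced at the end of the run.*

*Proof.* Let $t$ be the length of the run, and define

$$H_r(x)=\Delta+C_2\mu\Lambda T_0+\sum_{u<t}h\kappa_r^{(u)}\,\theta(\tau^{(u)}_{3-r}-x),$$

$$R=\{(x_1,x_2)\in[0,\infty)^2:\ x_1\le H_1(x_2),\ x_2\le H_2(x_1)\}.$$

Both $H_r$ are nondecreasing, so $R$ is a band. So is its image under $(F_1,F_2)$.

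Let $j$ be balanced. The sum in Lemma A.6(a) runs over $u<t_{j,r}$. This is exactly the range in which part (c) applies with $3-r$ in place of $r$. Hence $T_{j,r}\le H_r(T_{j,3-r})$ for both $r$, that is, $(T_{j,1},T_{j,2})\in R$.

It remains to bound the probability of $R$ under the law of the clocks. Put

$$H^0_r(x)=\sum_{u<t}h\kappa^{(u)}_r\,\mathbb I\{\tau^{(u)}_{3-r}<x\}.$$

Given $x_1,x_2\ge0$, let $u_r$ be the number of $u<t$ with $\tau^{(u)}_r<x_r$. Choose $r$ with $u_{3-r}\le u_r$. Then

$$H^0_r(x_{3-r})=\tau_r^{(u_{3-r})}\le\tau_r^{(u_r)}\le x_r+1.$$

So $R$ is covered by the two sets $\{H^0_r(x_{3-r})-1\le x_r\le H_r(x_{3-r})\}$. For $0\le\tau\le K^3$,

$$\int_0^\infty\big(\theta(\tau-x)-\mathbb I\{\tau<x\}\big)\,dx=\int_0^\tau\theta(x)\,dx\lesssim\Delta\log K.$$

The two clocks are independent with densities at most $D=\widetilde O(1/K)$. Each covering set therefore has probability at most

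$$D(\Delta+1+C_2\mu\Lambda T_0)+O(D^2\Lambda T_0\Delta\log K)=\widetilde O(\Lambda/K+\mu\Lambda).\qquad∎$$

### A.5 Increasing Subsequences

We use two published results.

- **Ulam's constant [14, 15].** Take a Poisson number, with mean $M$, of i.i.d. uniform points in a square. The longest chain that increases in both coordinates has expected length $(2+o(1))\sqrt M$ as $M\to\infty$.
- **Geometric last passage percolation [16, Theorem 1.1].** Give the cells of an $M\times M$ grid i.i.d. weights with $\Pr(\text{weight}\ge k)=\nu^k$, for a fixed $\nu\in(0,1)$. The largest weight of an up-right path, divided by $M$, tends to $2\sqrt\nu/(1-\sqrt\nu)$ in probability and in expectation, and hence in $L^1$.

**Lemma A.8.** *Take $J$ i.i.d. uniform points in $(0,1)^2$, with $J\to\infty$.*

*(a) There are random variables $Z,Y\ge0$, with $\mathbb EZ=o(\sqrt J)$ and $\mathbb EY\le J\log^2J$, such that every measurable band $R$ contains at most $2\sqrt J+Z+Y\cdot\mathrm{area}(R)$ points.*

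*(b) If $\delta=o(J^{-1/2})$, there is a chain of at least $2\sqrt J-Z'$ points whose coordinates both increase by at least $\delta$ at each step. Here $Z'\ge0$ and $\mathbb EZ'=o(\sqrt J)$.*

*Proof.* Fix an integer $L\ge3$.

(a) Let $\delta=1/(L^2\sqrt J)$. Call a point $x\in R$ *deep* if $[x_1,x_1+\delta]\times[x_2-\delta,x_2]\subset R$.

Tile the plane by cells of side $\delta/2$. If a cell contains a deep point, then its south-east diagonal neighbour lies in $R$. So at most $4\,\mathrm{area}(R)/\delta^2$ cells contain deep points. Let $Y$ be $4/\delta^2$ times the largest number of points in a cell. There are at most $Y\cdot\mathrm{area}(R)$ deep points, and a Chernoff bound gives $\mathbb EY\lesssim L^4J\log(LJ)$.

Since $R$ is a band, no two of its remaining points satisfy both $x_1'\ge x_1+\delta$ and $x_2'\le x_2-\delta$. For $0\le i<L$, consider the grid of side $L\delta$ shifted by $(i\delta,i\delta)$. Discard the points at distance less than $\delta$ from the left or bottom side of their cell. Each point is discarded for at most two values of $i$. So for some $i$, a fraction at least $1-2/L$ survives.

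Survivors in different columns differ by at least $\delta$ in the first coordinate, and likewise for rows. Their cells therefore lie on one up-right path. Let $Q_i$ be the largest number of sample points on an up-right path of grid $i$. We have shown that $R$ has at most

$$Q=(1-2/L)^{-1}\max_iQ_i$$

points that are not deep. This bound does not depend on $R$.

Except with exponentially small probability, the sample can be embedded in a Poisson process of intensity $(1+1/L)J$. On the exceptional event use $Q_i\le J$. In each grid the Poisson cell counts are independent with mean $\nu=(1+1/L)/L^2$. They are dominated by geometric weights, since $\Pr(\mathrm{Poisson}(\nu)\ge k)\le\nu^k$. Apply the last passage limit with $M=\lceil L\sqrt J\rceil+1$ to get

$$\limsup_{J\to\infty}\mathbb E\big[Q/\sqrt J-2\big]^+=O(1/L).$$

Put $Z=[Q-2\sqrt J]^+$ and let $L\to\infty$ sufficiently slowly, with $L\le(\log J)^{1/5}$.

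(b) Except with exponentially small probability, the sample contains a Poisson process of intensity $(1-1/L)J$. Place $(1-o(1))\sqrt J/L$ squares of side $L/\sqrt J$ along the diagonal, with gaps $\delta$ between them. In each square take a longest increasing chain, but take nothing if two of its points are within $\delta$ in either coordinate.

For fixed $L$, the latter event has probability $o(1)$. The resulting lengths are i.i.d. with variance bounded in terms of $L$. By Ulam's constant, their mean tends to $(2-\epsilon_L)L$, where $\epsilon_L\to0$. Concatenate the chains, apply the law of large numbers in $L^2$, and let $L\to\infty$ slowly. ∎

### A.6 Main Theorems for Multi-modal Networks

**Proof of Theorem 5.2.**

*Upper bounds.* Apply Lemma A.8(a) with $J=K$. By Markov's inequality, $Z=o(\sqrt K)$ and $Y\le K\log^3K$ w.h.p. Lemma A.7 then gives the bound for all schedules and budgets at once.

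If the schedule is fixed in advance, so is its band. The expected number of points in the band is $K$ times its area, and Markov's inequality gives the last assertion.

*Lower bound.* Apply Lemma A.8(b) with $\delta=3\Delta D=\widetilde O(1/K)$. W.h.p. there are $(2-o(1))\sqrt K$ classes $j_1,j_2,\dots$ whose clocks both increase by at least $3\Delta$ from each class to the next.

Treat these classes in order. For the current class $j$, use $\kappa=(1,0)$ until $\Phi_{j,1}\ge2$. Then use $\kappa=(0,1)$ until $\Phi_{j,2}\ge2$.

We claim that $\tau_r\le T_{j_i,r}+\Delta$ for both $r$, up to the end of stage $i$. If this holds for stage $i-1$, then $\tau_r<T_{j_i,r}-\Delta$ when stage $i$ begins. By Lemma A.6(a), neither $\Gamma_{j_i,r}$ has yet reached $\beta$. This is also true when stage 1 begins. A step changes $\Phi$ by $O(mh)$, so both $\Phi_{j_i,r}$ stay below 3 until stage $i$ ends. Lemma A.6(b) now gives the claim.

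Since $ht=\tau_1+\tau_2\le2(C_0T_0+\Delta)$ throughout, all stages finish before the budget $\Lambda_0$ runs out. By (5), every treated class still has $\min_r\Phi_{j,r}\ge1$ at the end. As $m\beta\le1$, it is balanced. ∎

**Proof of Corollary 5.3.** By Theorem 5.2, only $o(K)$ classes are balanced.

If $\max_r\Phi_{k,r}<1$, every sample of class $k$ has loss at least $\log K-O(1)$. The assumption on $\mathcal L$ thus gives at least $\epsilon K/2$ classes with $\max_r\Phi_{k,r}\ge1$. So for some $r_0$, the set $B=\{k:\Phi_{k,r_0}\ge1\}$ has at least $\epsilon K/4$ elements.

Condition on an unbalanced label $y$, and choose $r$ with $\Gamma_{y,r}<\beta$. Modality $3-r$ is insufficient with probability $\mu_{3-r}$. In that case Fact A.3 gives

$$f_y=O(m\beta+K^{-1}\log K)=o(\rho).$$

Independently, with probability $1-e^{-\Omega(\epsilon s)}$, the off-target support of $z^{r_0}$ contains some $k\in B$. Then $f_k\ge\rho/2-o(\rho)$, and the sample is misclassified. Averaging over $y$ completes the proof. ∎

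**Proof of Theorem 5.4(a).** By Theorem 5.2 we may assume $\sqrt K\le\Lambda\le K$. Let $c>0$ be a small constant, and put $b=\min(c\Lambda/m,\ C_0T_0)$.

By the pigeonhole principle, some interval $[x-b,x]$ with $x\le2C_0T_0$ contains at least $K/\lceil C_0T_0/b\rceil$ of the clocks $T_{j,1}$. This number is at least $\Lambda$, because $mT_0=o(K)$. We balance every such class $j$.

First use $\kappa=(1,0)$ until $\tau_1$ exceeds $x+\Delta$. By Lemma A.6(b) and (5), $\Phi_{j,1}\ge2$ from then on. By Lemma A.6(a), $\tau_1$ has advanced by at most $b+2\Delta+1$ since iteration $t_{j,1}$.

We next show that enough error remains. Let $S$ be the sum of $P$ over the neurons $w_{j,l,1}$ and over the steps since $t_{j,1}$. By (i) and Lemma A.4(a), $\Phi_{j,1}=S+o(1)$. So as long as $\Phi_{j,2}\le2$, (2) gives

$$\ell_j\asymp\psi(S),\qquad\text{where }\ \psi(S)=\mathbb E_j\min(1,Ke^{-Sz^1_j}).$$

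A step increases $S$ by $O(mh\psi(S))$, and $\psi(S+S')\ge e^{-CS'}\psi(S)$ for $S'\ge0$. Hence a step increases $1/\psi(S)$ by $O(mh)$. Since $\psi(0)=1$, the first phase ends with

$$1/\psi(S)\lesssim1+m(b+2\Delta+1)\le2c\Lambda.$$

Now use $\kappa=(0,1)$ for $\lfloor\Lambda T_0/2h\rfloor$ steps. This keeps the run within budget and leaves $S$ unchanged. If $\Phi_{j,2}\le2$ throughout, then $\sum_ue_{j,2}^{(u)}\gtrsim T_0/c$, with an implied constant independent of $c$. For small $c$ this contradicts (6). So $\Phi_{j,2}$ exceeds 2 at some iteration, and by (5) class $j$ ends balanced. ∎

**Proof of Theorem 5.4(b).** We used that all classes share a schedule only in (3). With separate schedules, each $e_{k,r}$ in (3) is replaced by $h\kappa\,\ell_k\le h$, where $\kappa$ is the coefficient of the neuron being updated. These terms sum to at most $\Lambda_0T_0\le T_0\log K$. So Lemmas A.4–A.7 remain valid, with each class using the schedule of its group.

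Apply Lemma A.8 to each group, with $J=K/G\to\infty$. Each group's band has area $\widetilde O(1/K)$. The number of balanced classes is therefore at most

$$2G\sqrt J+\sum_{\text{groups}}Z+\widetilde O(1/K)\sum_{\text{groups}}Y.$$

The last two terms have expectation $o(\sqrt{KG})$, so Markov's inequality gives the upper bound.

For the lower bound, run the chain schedule of Theorem 5.2 in all groups in parallel. Set a group's coefficients to zero when it finishes. This balances at least $2G\sqrt J-\sum Z'$ classes, which is $(2-o(1))\sqrt{KG}$ w.h.p. ∎

## Appendix B. Results for Uni-modal Networks and Losses

**Proof of Theorems 5.1 and 5.5.** Section A.3 applies to every $\lambda$ and every schedule. Suppose $\Phi_{j,r}\le2$ at all iterations before $t$. Then $p^r_j=O(1/K)$ on class $j$, so

$$\sum_{u<t}e^{(u)}_{j,r}\ge\lambda ht/2\ge\Lambda_0T_0/2.$$

For $\Lambda_0>2C_1$ this contradicts (6). By (5), we conclude that $\Phi^{(t)}_{j,r}\ge1$ for all $j,r$.

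Now apply Fact A.3 to a test sample. If some modality is sufficient, then $f_y\ge1-o(1)$ and all other logits are $o(1)$, so the prediction is correct. If both are insufficient, then $f_y=o(\rho)$, while each active off-target class has logit at least $\rho/2-o(\rho)$. The prediction is then wrong. Hence $\mathrm{err}(f)=\mu_1\mu_2$.

The same argument for $f^r$ alone gives $\mathrm{err}(f^r)=\mu_r$. Theorem 5.1 is the case $\kappa\equiv0$, $\lambda=1$. ∎
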